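# Voting over All Subsamples: Optimal Risk-Averse Explore-Then-Commit Bandits and a Square-Root Price for Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many experiments must precede a commitment that may fail with probability at most $\epsilon$. Yekkehkhany, Arian, Hajiesmaili and Nagi select the arm most likely to win over $M$ exploitations by a vote over all size-$M$ subsamples of $N$ experiments. We prove a finite-sample Sanov inequality for every such vote, that is, for every bounded multi-sample U-statistic. At confidence $1-e^{-x}$, the vote moves no further than its mean can move under a change of distribution of relative entropy about $x/N$, plus $O(M\sqrt x/N)$. Three results follow. First, bounded U-statistics satisfy Bernstein's inequality with their exact asymptotic variance and with the optimal, linear, dependence on their order. Second, on every instance, identifying the most probable winner takes $2\sigma^2/\Delta^2\pm O(M/\Delta)$ experiments per unit of $\ln(1/\epsilon)$, where $\Delta$ is a gap and $\sigma^2$ is an explicit variance. Third, any estimator that works with probability $2/3$ from $m$ experiments, and tolerates perturbations of relative entropy $r$, can be boosted to confidence $1-\epsilon$ with $O(m\sqrt{\ln(1/\epsilon)}+r^{-1}\ln(1/\epsilon))$ experiments. The classical median trick uses order $m\ln(1/\epsilon)$. Both terms of the new bound are necessary.

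## I. Introduction

In a multi-armed bandit (MAB) problem, a player learns about $K$ unknown reward distributions by sampling them. In the *explore-then-commit* setting, all learning takes place in an experimentation phase, after which one arm is chosen for good. This setting describes a treatment or an investment that can be simulated many times but carried out only a few times.

When the chosen arm is used only $M$ times, its mean may be a poor guide. Yekkehkhany et al. [1] therefore seek the arm whose total reward over $M$ exploitations is most likely to be the largest. Their finite-time exploitation algorithm, FTE-MAB, observes each arm $N$ times, stages a contest for every way of choosing $M$ observations per arm, and commits to the most frequent winner. They show that $\lfloor N/M\rfloor\ge 2\Delta^{-2}\ln(2K/\epsilon)$ suffices to come within $\Delta$ of the best winning probability with confidence $1-\epsilon$.

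That analysis credits the vote with only $\lfloor N/M\rfloor$ independent contests. The same accounting underlies the usual way of raising the confidence of any statistical procedure, which is to repeat it on about $\ln(1/\epsilon)$ disjoint blocks of data. We show that overlapping subsamples are worth much more. Their error exponent is of order at least $(N/M)^2$, unless some distribution close to the true one would itself mislead the vote.

**Contributions:** Our main result, Theorem 1, makes the last statement precise. It holds for every bounded kernel, sample space, order and number of arms, with explicit constants. It and its proof have three consequences.

1. A bounded U-statistic differs from its linear part by a sub-exponential error of scale $M/N$. This gives a Bernstein inequality with optimal dependence on $M$ (Theorem 2).
2. We bound the number of experiments for the problem of [1] from above and below on every instance, for independent or dependent arms (Theorems 3, 4 and 6). The coefficients of $\ln(1/\epsilon)$ agree up to an absolute factor, and their ratio tends to one when the variance term dominates.
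3. For an arbitrary risk criterion, and more generally for any estimator that tolerates small perturbations, high confidence multiplies the sample size by only $\sqrt{\ln(1/\epsilon)}$, apart from an additive term (Theorem 5). No method does better in general (Theorem 7).

**Organization of the Paper:** Section II reviews earlier work and Section III sets up the problem. Section IV proves the inequalities and analyzes the algorithms. Section V gives the lower bounds, and Section VI lists open questions. One proof is deferred to the Appendix.

## II. Related Work

Risk-averse bandits usually score each arm separately, for example by mean-variance [2] or conditional value at risk [3]. Asymptotically optimal algorithms are known for identification under tail-risk measures [4] and for regret under continuous risk functionals [5]. The criterion of [1] instead couples all the arms. For $M=1$ it is the multinomial selection problem, for which Miller, Nelson and Reilly [6] proposed the same vote and studied its asymptotic efficiency.

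The vote is a U-statistic. Hoeffding's blocking argument [7] bounds its tails through the variance of the whole kernel, which can be far larger than the variance that governs the central limit theorem. Arcones [8] obtained the correct variance, with a second term that grows faster than exponentially in $M$. Maurer [9] reduced this growth to $M^2$. Minsker [10] treated growing orders under restrictions on the kernel or on the confidence level. Ritzwoller and Syrgkanis [11] bounded the linearization error by $M/N$ times a power of a logarithm that involves $N$, and they allow unbounded kernels. For bounded kernels, Theorem 2 removes these losses. Asymptotic Sanov theorems for a fixed order are in [12].

The median trick [13] raises confidence at a cost factor of order $\ln(1/\epsilon)$. Factors of at most $\sqrt{\ln(1/\epsilon)}$, with an additive term, were found for particular distribution testing problems by analyzing particular statistics [14], [15]. We know of no earlier black-box reduction with this rate.

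Our proof conditions on the rare event, as Csiszár did for convex sets [16], and then reveals some observations to make the others nearly independent. The second step is known as pinning or correlation rounding [17], [18]. It has been used for mean-field approximation [19], for finite de Finetti theorems [20], and for subsampling against adaptive adversaries [21]. The last two are closest to Lemma 1. Our version pays for the rounding with the relative entropy of the rare event, loses nothing in the number of arms, and gives an exponential tail for the divergence of the resulting product law.

## III. Problem Statement

An experiment returns one observation from each of $L$ independent *streams*. Stream $l$ takes values in a standard Borel space and has unknown law $F_l$. An *instance* is a product law $F=F_1\otimes\dots\otimes F_L$. The experiments $X_i=(X_{1i},\dots,X_{Li})$ are independent with law $F$. Relative entropy between instances is
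$$D(G\|F)=\sum_l D(G_l\|F_l).$$
Independent arms form $L=K$ real streams. Dependent arms observed together form one stream in $\mathbb R^K$. No assumption is made on the laws.

**Definition 1.** A *kernel of order $M$* is a bounded measurable function $f$ of $M$ experiments. Its mean under an instance $G$ is denoted $\theta(G)$. Given $N\ge M$ experiments, the *vote* $U$ is the average of $f(X_1,\dots,X_M)$ over the $(N!)^L$ ways of reordering each stream separately.

The influence functions of $f$ at $F$, and their total variance, are
$$\psi_l(z)=\sum_{i=1}^M\big(\mathbb E_F[f\mid X_{li}=z]-\theta(F)\big),\qquad \sigma^2=\sum_{l}\int\psi_l^2\,dF_l .$$
Write
$$U=\theta(F)+\Lambda+R,\qquad \Lambda=\frac1N\sum_{l=1}^L\sum_{i=1}^N\psi_l(X_{li}).$$
Here $\Lambda$ is the Hájek projection of $U-\theta(F)$, so it is uncorrelated with $R$. Its variance is $\sigma^2/N$. The Cauchy–Schwarz and Bessel inequalities give $\sigma^2\le M\operatorname{Var}_F f$.

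For the bandit problem, let $S_k$ be the total reward of arm $k$ in $M$ experiments. Let $p_k$ and $\hat p_k$ be the mean and the vote of the kernel $w_k=\mathbf 1\{S_k\ge\max_jS_j\}$. FTE-MAB commits to an arm $\hat k$ that maximizes $\hat p_k$.

Label the arms so that $p_1$ is largest, and put $\Delta_j=p_1-p_j$. Let $\sigma_j^2$ be the value of $\sigma^2$ for the kernel $w_1-w_j$. Then
$$\sigma_j^2\le M\min\{1,\ p_1+p_j\}.\tag{1}$$

**Definition 2.** As in [1], the *finite-time exploitation regret* is $r_M(\Delta)=P(\Delta_{\hat k}\ge\Delta)$. A sequential procedure commits after a data-dependent number $\tau$ of experiments. It is *$\epsilon$-correct* if, on every instance, it commits to a suboptimal arm with probability at most $\epsilon$.

Throughout, $K\ge2$, $0<\epsilon\le1/2$, and $C$ denotes an absolute constant that may change from line to line.

### A. Illustrative Example

**Example 1.** Arm 2 always pays $0$. Arm 1 pays $1$ with probability $\gamma$ and $0$ otherwise. Then $w_1-w_2$ is the indicator of an event of probability $\Delta_2=1-(1-\gamma)^M$, so $\sigma_2^2\le M\Delta_2$.

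Here the bound of [1] asks for order $M\Delta_2^{-2}\ln(1/\epsilon)$ experiments. Theorems 3 and 6 show that the true order is $M\Delta_2^{-1}\ln(1/\epsilon)$. A Bernstein inequality whose second term grows faster than $M$ could not give this answer.

## IV. Commitment after a Vote over All Subsamples

Subsections A and B prove the general inequalities. Subsections C and D apply them to the criterion of [1], and Subsection E treats arbitrary criteria.

### A. A Sanov Inequality for the Vote

Let $\theta^+(r)=\sup\{\theta(G):D(G\|F)\le r\}$, where $G$ ranges over instances.

**Theorem 1.** *Let $f$ be a kernel of order $M$ with values in $[0,1]$. For all $N\ge M$, $x>0$ and $0<\eta<1$, with probability at least $1-e^{-x}$ under $F$,*
$$U\le\int_0^\infty\theta^+\!\left(\frac{x+s}{(1-\eta)N}\right)e^{-s}\,ds+\frac MN\sqrt{\frac{x}{\eta(1-\eta)}}.\tag{2}$$

For every $s\ge0$, the integral is at most $\theta^+\big(\frac{x+s}{(1-\eta)N}\big)+e^{-s}$. Hoeffding's bound $\theta(F)+\sqrt{x/(2\lfloor N/M\rfloor)}$ becomes vacuous once $x$ is of order $N/M$. The last term of (2) stays small until $x$ is of order $(N/M)^2$.

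The proof rests on the following description of a sample conditioned on a rare event.

**Lemma 1.** *Let $A$ be an event that is invariant under reordering each stream, with $P_F(A)=e^{-y}>0$. Let $Q=P_F(\cdot\mid A)$, $M\le N$ and $0<\eta<1$. There is a random instance $G$ such that:*

*(a) the variable $Z=(1-\eta)N\,D(G\|F)$ satisfies $\mathbb EZ\le y$ and $\Pr(Z>y+s)\le e^{-s}$ for all $s\ge0$;*

*(b) $\mathbb E\,G_l$ is the law of $X_{l1}$ under $Q$, for every $l$;*

*(c) every kernel of order $M$ with values in $[0,1]$ satisfies*
$$\big|\mathbb E_QU-\mathbb E\,\theta(G)\big|\le\frac MN\sqrt{\frac y{\eta(1-\eta)}}.$$

*Proof.* Expectations are under $Q$ unless marked otherwise. Note that $Q$ is invariant under reordering each stream. We use the identity
$$D\big(\mu\,\|\textstyle\bigotimes_i\nu_i\big)=D\big(\mu\,\|\bigotimes_i\mu_i\big)+\sum_iD(\mu_i\|\nu_i),\tag{3}$$
valid for any joint law $\mu$ with marginals $\mu_i$.

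Let $\mathcal F_t$ be generated by the first $t$ experiments. For $0\le t<N$, let $G^t_l$ be the conditional law of $X_{l,t+1}$ given $\mathcal F_t$, and put $G^t=\bigotimes_lG_l^t$. By symmetry, $G^t_l$ is also the conditional law of $X_{li}$ for every $i>t$. Define
$$d_t=\mathbb E\,D\big(Q_{X_{t+1}\mid\mathcal F_t}\,\|\,F\big),\qquad e_t=\mathbb E\,D(G^t\|F).$$
The chain rule gives $d_0+\dots+d_{N-1}=D(Q\|F^{N})=y$.

*Step 1: the two sequences interlace.* We claim that
$$d_{t-1}\le e_t\le d_t\qquad(1\le t<N).\tag{4}$$
The second inequality follows from (3). For the first, the chain rule across streams gives
$$d_{t-1}=\sum_l\mathbb E\,D\big(Q_{X_{lt}\mid\mathcal F_{t-1},X_{1t},\dots,X_{l-1,t}}\,\|\,F_l\big).$$
In the $l$th term, swap $X_{lt}$ with $X_{l,t+1}$. This changes neither $Q$ nor the conditioning variables, which are all $\mathcal F_t$-measurable. By convexity of relative entropy, conditioning on all of $\mathcal F_t$ can only increase the term. So the term is at most $\mathbb E\,D(G_l^t\|F_l)$, which proves (4).

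In particular, $d_t$ is nondecreasing, and hence $d_t\le y/(N-t)$.

*Step 2: the choice of $t$.* For $t\le N-M$, identity (3) gives
$$c_t:=\mathbb E\,D\big(Q_{X_{t+1},\dots,X_{t+M}\mid\mathcal F_t}\,\|\,(G^t)^M\big)=d_t+\dots+d_{t+M-1}-Me_t .$$
We show that some $t\le\eta N$ satisfies
$$c_t\le\frac{2M^2y}{\eta(1-\eta)N^2}.\tag{5}$$
Let $q=\lfloor\eta N/M\rfloor$. If $q=0$, take $t=0$. Monotonicity of $d_t$ gives $c_0\le My/N$, and (5) follows because $M>\eta N$.

If $q\ge1$, consider $t=1,\,1+M,\dots,\,1+(q-1)M$. Each of these satisfies $t\le\eta N$ and $t+M\le N$. By (4), $c_t\le M(d_{t+M-1}-d_{t-1})$. These $q$ bounds telescope, and their sum is at most
$$Md_{qM}\le \frac{My}{(1-\eta)N}.$$
Since $q\ge\eta N/(2M)$, the smallest $c_t$ satisfies (5).

*Step 3: the conclusions.* Take $G=G^t$ for this $t$. Part (b) holds by symmetry. Symmetry also gives $\mathbb E_QU=\mathbb E_Qf(X_{t+1},\dots,X_{t+M})$. By the Pinsker and Jensen inequalities, this differs from $\mathbb E\,\theta(G)$ by at most $\sqrt{c_t/2}$, which proves (c).

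For (a), let $\pi=P_F(A\mid\mathcal F_t)$. Given $\mathcal F_t$, the law under $Q$ of the remaining experiments is $F^{N-t}$ conditioned on an event of probability $\pi$. Its divergence from $F^{N-t}$ is therefore $\ln(1/\pi)$. By (3),
$$Z\le(N-t)D(G\|F)\le\ln(1/\pi).$$
The chain rule gives $\mathbb E\ln(1/\pi)=d_t+\dots+d_{N-1}\le y$. Finally,
$$Q(\pi<e^{-y-s})=e^y\,\mathbb E_F\big[\pi\,\mathbf 1\{\pi<e^{-y-s}\}\big]\le e^{-s}.\qquad\blacksquare$$

*Proof of Theorem 1.* Let $u(x)$ be the right side of (2), which is nondecreasing in $x$. Suppose that $A=\{U>u(x)\}$ has probability $e^{-y}$ with $y<x$, and apply Lemma 1.

By (a), $Z$ is stochastically smaller than $y$ plus a standard exponential variable. Since $\theta(G)\le\theta^+(D(G\|F))$, part (c) gives $\mathbb E_QU\le u(y)\le u(x)$. But $U>u(x)$ almost surely under $Q$, a contradiction. $\blacksquare$

### B. Bernstein's Inequality for Every Order

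**Theorem 2.** *Let $f$ be a kernel of order $M$ with values in $[0,1]$, and let $N\ge M$ and $x>0$. Each of the following holds with probability at least $1-e^{-x}$:*
$$R\le\frac{2M}N\big(x+\sqrt x\big),\tag{6}$$
$$U-\theta(F)\le\sigma\sqrt{\frac{2x}N}+\frac MN\Big(\frac{7x}3+2\sqrt x\Big).\tag{7}$$
*The same bounds hold for $-R$ and for $\theta(F)-U$.*

We first bound the curvature of $\theta$.

**Lemma 2.** *If $f$ takes values in $[0,1]$, then every instance $G$ satisfies*
$$\Big|\theta(G)-\theta(F)-\sum_l\int\psi_l\,dG_l\Big|\le M\,D(G\|F).$$

*Proof.* We may assume $D(G\|F)<\infty$. Let $u_l=dG_l/dF_l-1$. Let $\mathbb E_s$ denote expectation under the instance with factors $(1+su_l)F_l$. Then $\varphi(s)=\mathbb E_sf$ is a polynomial with
$$\varphi(0)=\theta(F),\qquad\varphi(1)=\theta(G),\qquad\varphi'(0)=\sum_l\int\psi_l\,dG_l .$$
For $0<s<1$, the $LM$ variables $v_{li}=u_l(X_{li})/(1+su_l(X_{li}))$ are bounded, independent and centered under $\mathbb E_s$. Differentiating the product density twice gives
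$$\varphi''(s)=\mathbb E_s\Big[f\,\Big(\sum v_{li}\Big)^2\Big]-\mathbb E_s\Big[f\sum v_{li}^2\Big].$$
Both terms lie in $[0,I(s)]$, where
$$I(s)=\sum_{l,i}\mathbb E_sv_{li}^2=M\sum_l\int\frac{u_l^2}{1+su_l}\,dF_l .$$
Hence $|\varphi''|\le I$, and the Taylor remainder is at most $\int_0^1(1-s)I(s)\,ds$ in absolute value. This integral equals $M\,D(G\|F)$, because
$$\int_0^1\frac{(1-s)u^2}{1+su}\,ds=(1+u)\ln(1+u)-u.\qquad\blacksquare$$

*Proof of Theorem 2.* Let $A$, $y$, $Q$ and $G$ be as in Lemma 1, with $\eta=1/2$. By (b), $\mathbb E_Q\Lambda=\mathbb E\sum_l\int\psi_l\,dG_l$. Lemma 2 and parts (a) and (c) then give
$$\mathbb E_QR\le M\,\mathbb E\,D(G\|F)+\frac{2M\sqrt y}N\le\frac{2M}N\big(y+\sqrt y\big).\tag{8}$$

The summands of $\Lambda$ are independent under $F$, centered, and bounded by $M/N$. For $0<\lambda<3N/M$, the Gibbs variational inequality and the classical Bernstein bound give
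$$\lambda\,\mathbb E_Q\Lambda\le y+\ln\mathbb E_Fe^{\lambda\Lambda}\le y+\frac{\lambda^2\sigma^2/N}{2\,(1-\lambda M/(3N))}.$$
Optimizing over $\lambda$ yields
$$\mathbb E_Q\Lambda\le\sigma\sqrt{2y/N}+My/(3N).\tag{9}$$

Now let $A$ be the event that (6) fails, or the event that (7) fails. If its probability were $e^{-y}$ with $y<x$, this would contradict (8), or the sum of (8) and (9), respectively. The lower tails follow by applying the result to $1-f$. $\blacksquare$

We will use the following rescaled form. For a kernel with values in $[-1,1]$, for $x\ge1$, and for either sign,
$$P_F\Big(\pm\big(U-\theta(F)\big)>\sigma\sqrt{2x/N}+9Mx/N\Big)\le e^{-x}.\tag{10}$$

**Remark 1.** The first term of (7) is sharp by the central limit theorem. The factor $M$ in the second term cannot be replaced by $o(M)$. To see this, take one Bernoulli$(1/N)$ stream and $f=\max_{i\le M}X_i$. As $N\to\infty$ with $M$ fixed, $NU/M$ converges in law to a Poisson variable of mean one, while $N\theta(F)/M\to1$ and $N\sigma^2/M^2\to1$. A factor $o(M)$ would make this Poisson variable sub-Gaussian.

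### C. The FTE-MAB Algorithm

**Theorem 3.** *For independent or dependent arms and any $\Delta>0$, FTE-MAB has $r_M(\Delta)\le\epsilon$ whenever $N\ge M$ and*
$$N\ge\Big(\frac{2\sigma_j^2}{\Delta_j^2}+\frac{18M}{\Delta_j}\Big)\ln\frac K\epsilon\qquad\text{for all $j$ with }\Delta_j\ge\Delta .$$

*Proof.* For $\alpha\ge0$ and $\beta>0$,
$$\alpha+2\beta\le1\quad\Longrightarrow\quad\sqrt\alpha+\beta<1.\tag{11}$$
Let $x=\ln(K/\epsilon)\ge1$, and fix $j$ with $\Delta_j\ge\Delta$. Apply (11) with $\alpha=2\sigma_j^2x/(N\Delta_j^2)$ and $\beta=9Mx/(N\Delta_j)$. It shows that, for the kernel $w_1-w_j$, the threshold in (10) is smaller than $\Delta_j$. Hence $P(\hat p_j\ge\hat p_1)\le\epsilon/K$. A union bound finishes the proof. $\blacksquare$

By (1), the leading term never exceeds the bound of [1].

### D. A Sequential FTE-MAB Algorithm

The sample size in Theorem 3 depends on the unknown instance. Algorithm 1 finds it from the data. The absolute constants $C_0$ and $C_1$ are fixed in the Appendix. Every admissible value of $\eta$ gives a correct algorithm.

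> **Algorithm 1: Sequential FTE-MAB**
>
> **Input:** $\epsilon$ and $0<\eta\le1/2$. Put $b=\lceil C_0/\eta^2\rceil$.
>
> **Experimentation Phase:** For $s=1,2,\dots$:
>
> 1. Extend the sample to $N_s=\lceil M(1+\eta)^s\rceil$ experiments.
> 2. Put $x_s=\ln(1/\epsilon)+2\eta^{-2}\ln(Ks/\eta)$, $g=\lceil x_s\rceil$ and $n=\lfloor N_s/(2gb)\rfloor$. If $n<M$, go to the next $s$.
> 3. Form $gb$ pairs of batches, with all batches disjoint and of size $n$. For arms $k\ne j$ and each pair, compute $W=\frac n2(U'-U'')^2$, where $U'$ and $U''$ are the votes of $w_k-w_j$ on the two batches.
> 4. Average these values in $g$ groups of size $b$. Let $\hat\sigma_{kj}^2$ be a median of the $g$ averages.
> 5. Compute the votes $\hat p_k$ from all $N_s$ experiments. Stop if some arm $k$ satisfies, for all $j\neq k$,
> $$\hat p_k-\hat p_j>(1+\eta)\,\hat\sigma_{kj}\sqrt{\frac{2x_s}{N_s}}+\frac{C_1Mx_s}{\eta N_s}.\tag{12}$$
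>
> **Finite-Time Exploitation:** Play that arm $M$ times.

**Theorem 4.** *Algorithm 1 is $\epsilon$-correct. If the best arm is unique, then*
$$\mathbb E\,\tau\le H\Big(\ln\frac1\epsilon+\frac C{\eta^2}\ln\frac{K\ln H}\eta\Big),\qquad H=\max_{j\ne1}\Big\{(2+C\eta)\frac{\sigma_j^2}{\Delta_j^2}+\frac{CM}{\eta^2\Delta_j}\Big\}.$$

The proof is in the Appendix.

### E. Arbitrary Criteria and the Price of Confidence

Let $\hat T$ be any real statistic of $m$ experiments. Its *subsample median* is a median of the values $\hat T(X_1,\dots,X_m)$ over all separate reorderings of the streams of $N$ experiments. When $\hat T$ is a test, this is a majority vote.

**Theorem 5.** *Fix an instance $F$, an interval $I$ and $r>0$. Suppose that $P_G(\hat T\in I)\ge2/3$ for every instance $G$ with $D(G\|F)\le r$. Let $x=\ln(1/\epsilon)$ and $0<\eta<1$. If*
$$N\ge\max\Big\{\frac{x+3}{(1-\eta)\,r},\ \ 9m\sqrt{\frac x{\eta(1-\eta)}}\Big\},$$
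*then under $F$ the subsample median lies in $I$ with probability at least $1-\epsilon$.*

*Proof.* Apply Theorem 1 to the kernel $f=\mathbf 1\{\hat T\notin I\}$, which has order $m\le N$. Since $\theta^+(r)\le1/3$, with probability at least $1-\epsilon$,
$$U\le\tfrac13+e^{-3}+\tfrac19<0.495 .$$
On this event more than half of the values lie in $I$, and so does every median. $\blacksquare$

**Remark 2.** The subsamples need not be enumerated. Because $0.495<1/2$, Hoeffding's inequality shows that $O(\ln(1/\epsilon))$ independently drawn subsamples suffice, at the cost of doubling $\epsilon$. The procedure thus makes the same order of calls to $\hat T$ as the median trick, but the calls share their data.

Now let arm $k$ have an arbitrary real score $\phi_k(F)$.

**Corollary 1.** *Suppose that, on every instance, $m$ experiments suffice to estimate any one score within $\Delta/8$ with probability $2/3$. Suppose also that $|\phi_k(G)-\phi_k(F)|\le\Delta/4$ for all $k$ whenever $D(G\|F)\le r$. Commit to the arm whose estimator has the largest subsample median. If*
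$$N\ge\max\Big\{18\,m\sqrt{\ln(K/\epsilon)},\ \ \frac{2\ln(K/\epsilon)+6}r\Big\},$$
*then under $F$ the score of that arm is within $\Delta$ of the best with probability at least $1-\epsilon$.*

*Proof.* Apply Theorem 5 to each arm, with $\eta=1/2$, error $\epsilon/K$, and the interval of radius $3\Delta/8$ about $\phi_k(F)$. $\blacksquare$

For scores that are 1-Lipschitz in total variation, Pinsker's inequality allows $r=\Delta^2/8$. The cost is then $O\big(m\sqrt{\ln(K/\epsilon)}+\Delta^{-2}\ln(K/\epsilon)\big)$, however hard the scores are to estimate.

## V. Lower Bounds

We begin with the criterion of [1].

**Theorem 6.** *For independent or dependent arms, on every instance $F$ with a unique best arm, every $\epsilon$-correct procedure satisfies*
$$\mathbb E_F\,\tau\ge\max_{j\ne1}\ \max\Big\{\frac{2\sigma_j^2}{\Delta_j^2}-\frac{40M}{\Delta_j},\ \frac M{\Delta_j}\Big\}\,\ln\frac1{2.4\,\epsilon}.$$

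*Proof.* Assume $\mathbb E_F\tau<\infty$. Fix $j\ne1$, drop it from the notation, and let $\theta$ and $\psi_l$ refer to the kernel $w_1-w_j$. If $\theta(G)<0$, then arm 1 is suboptimal under $G$. It is therefore chosen with probability at least $1-\epsilon$ under $F$ and at most $\epsilon$ under $G$. Wald's identity and data processing give, as in [22],
$$\mathbb E_F\tau\cdot D(F\|G)\ge(1-2\epsilon)\ln\frac{1-\epsilon}\epsilon\ge\ln\frac1{2.4\,\epsilon}.$$
We construct two such alternatives $G$.

*A rare large reward.* In each experiment, replace the reward of arm $j$ by $z$ with probability $\gamma$. Then $G\ge(1-\gamma)F$, so $D(F\|G)\le-\ln(1-\gamma)$. As $z\to\infty$,
$$\theta(G)\to(1-\gamma)^M(1+\Delta)-1 .$$
This limit is negative when $-\ln(1-\gamma)=\Delta/M$. So some alternative has $D(F\|G)\le\Delta/M$.

*A tilt.* We may assume $\sigma>0$ and $a:=M\Delta/\sigma^2<1/20$, since otherwise the first entry of the maximum is not positive. Put $t=(1+8a)\Delta/\sigma^2$ and $G_l=(1-t\psi_l)F_l$. These are probability laws, because $|t\psi_l|\le2Mt\le4a$.

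Bounding each relative entropy by the $\chi^2$ divergence gives $D(G\|F)\le t^2\sigma^2$. Lemma 2, rescaled to $[-1,1]$, then gives
$$\theta(G)\le\Delta-t\sigma^2+2Mt^2\sigma^2\le\Delta\big[1-(1+8a)(1-4a)\big]<0 .$$
The inequality $-\ln(1-v)\le v+v^2/(2(1-|v|))$ gives $D(F\|G)\le t^2\sigma^2/(2(1-4a))$. Therefore
$$\frac1{D(F\|G)}\ge\frac{2\sigma^2}{\Delta^2}\cdot\frac{1-4a}{(1+8a)^2}\ge\frac{2\sigma^2}{\Delta^2}(1-20a)=\frac{2\sigma^2}{\Delta^2}-\frac{40M}\Delta.\qquad\blacksquare$$

**Corollary 2.** *Suppose the best arm of $F$ is unique, and let*
$$H_*=\max_{j\ne1}\Big(\frac{2\sigma_j^2}{\Delta_j^2}+\frac M{\Delta_j}\Big).$$
*Let $N_*$ be the infimum of $\mathbb E_F\tau$ over all $\epsilon$-correct procedures.*

*(i) If $1/\epsilon\ge2K\ln(3H_*)$, then $N_*$ is within an absolute factor of $H_*\ln(1/\epsilon)$. Algorithm 1 with $\eta=1/2$ attains this order.*

*(ii) Along any sequence of problems with $\max_{j\neq1}M/\Delta_j=o(H_*)$ and $\ln(K\ln H_*)=o(\ln(1/\epsilon))$,*
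$$N_*=(2+o(1))\max_{j\ne1}\frac{\sigma_j^2}{\Delta_j^2}\,\ln\frac1\epsilon .$$
*Here $K$, $M$ and $F$ may all vary.*

*Proof.* Combine Theorems 4 and 6. For (i), use $\max\{\alpha-40\beta,\beta\}\ge(\alpha+\beta)/42$. For (ii), let $\eta\to0$ slowly enough. $\blacksquare$

We next show that Theorem 5 cannot be improved, even by a method designed for the problem at hand. Call a test between two hypotheses *$r$-tolerant* if, for every $F$ in either hypothesis, it returns that hypothesis with probability at least $2/3$ under every $G$ with $D(G\|F)\le r$.

**Theorem 7.** *(i) For every even $J$, there is a testing problem that has an $r$-tolerant test with $r=1/(144J)$ and $m\le CJ^{3/2}$, and for which every test with both errors at most $\epsilon\le1/4$ needs*
$$N\ge J^{3/2}\sqrt{\ln(1/(4\epsilon))}.$$
*(ii) In Theorem 5, the coefficient of $r^{-1}\ln(1/\epsilon)$ cannot be made smaller than one.*

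When $J$ is much larger than $\ln(1/\epsilon)$, the bound in (i) has order $m\sqrt{\ln(1/\epsilon)}$ and far exceeds $r^{-1}\ln(1/\epsilon)$.

*Proof.* (i) We use Paninski's construction [23], as in [14], at a scale where tolerance costs nothing. There is one stream on $\{1,\dots,J\}$. The null hypothesis is the uniform law $F_0$. For $v\in\{\pm1\}^{J/2}$, the alternative $F_v$ gives masses $(1\pm v_iJ^{-1/2})/J$ to the points $2i-1$ and $2i$. Thus $\|F_v-F_0\|_2=1/J$.

Let $F$ be one of these laws and let $D(G\|F)\le r$. Then $\|\sqrt G-\sqrt F\|_2\le\sqrt r$, and so $\|\sqrt G+\sqrt F\|_\infty\le3/\sqrt J$. It follows that $\|G-F\|_2\le1/(4J)$. Hence $\|G-F_0\|_2^2$ is at most $1/(16J^2)$ near the null and at least $9/(16J^2)$ near an alternative.

The fraction of equal pairs among $m$ observations has mean $1/J+\|G-F_0\|_2^2$. Its variance is at most
$$\frac{4\|G\|_\infty\|G-F_0\|_2^2}m+\frac{2\|G\|_2^2}{m(m-1)}\le C\Big(\frac1{mJ^3}+\frac1{m^2J}\Big).$$
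By Chebyshev's inequality, thresholding this fraction gives an $r$-tolerant test once $m$ is a large constant times $J^{3/2}$.

For the lower bound, let $\ell$ be the likelihood ratio of the uniform mixture of the laws $F_v^N$ with respect to $F_0^N$. With $v,v'$ independent and uniform,
$$\mathbb E_{F_0}\ell^2=\mathbb E\Big(1+\frac{2\langle v,v'\rangle}{J^2}\Big)^N\le e^{N^2/J^3}.$$
Applying Cauchy–Schwarz on the rejection region gives $(1-\epsilon)^2\le\epsilon\,e^{N^2/J^3}$, which implies the claim.

(ii) Take distinct laws $F_0,F_1$ with full support on a finite set. By Chernoff's theorem [24, Sec. 11.9], the best exponent for the larger of the two errors is
$$c=\min_G\max\{D(G\|F_0),\,D(G\|F_1)\}.$$
For $r<c$, the two divergence balls of radius $r$ are disjoint and compact, so an $r$-tolerant test exists for some finite $m$. If the coefficient were below one, taking $r$ close to $c$ and letting $\epsilon\to0$ would give an exponent larger than $c$. $\blacksquare$

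## VI. Conclusion and Future Work

A vote over all subsamples obeys a Sanov bound at every sample size, up to an error of order $M\sqrt x/N$ that does not depend on the sample space or the number of arms. This gives Bernstein's inequality for bounded U-statistics of every order, the instance-wise cost of finding the most probable winner, and an optimal general method for raising confidence.

Three questions remain open. We have not determined the exact constant when the term $M/\Delta_j$ dominates. Our inequalities require bounded kernels. Finally, every experiment here observes all arms, as in [1], and the optimal finite-sample cost is unknown when arms may be sampled separately.

## References

[1] A. Yekkehkhany, E. Arian, M. Hajiesmaili, and R. Nagi, "Risk-averse explore-then-commit algorithms for finite-time bandits," arXiv:1904.13387, 2019.

[2] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," *NeurIPS*, 2012.

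[3] N. Galichet, M. Sebag, and O. Teytaud, "Exploration vs exploitation vs safety: Risk-aware multi-armed bandits," *ACML*, 2013.

[4] S. Agrawal, W. M. Koolen, and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," *NeurIPS*, 2021.

[5] J. Q. L. Chang, "Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards," arXiv:2606.09191, 2026.

[6] J. O. Miller, B. L. Nelson, and C. H. Reilly, "Efficient multinomial selection in simulation," *Naval Res. Logist.*, 1998.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[8] M. A. Arcones, "A Bernstein-type inequality for U-statistics and U-processes," *Statist. Probab. Lett.*, 1995.

[9] A. Maurer, "A Bernstein-type inequality for functions of bounded interaction," *Bernoulli*, 2019.

[10] S. Minsker, "U-statistics of growing order and sub-Gaussian mean estimators with sharp constants," *Math. Stat. Learn.*, 2024.

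[11] D. M. Ritzwoller and V. Syrgkanis, "Order-explicit linearization of high-dimensional U-statistics," arXiv:2405.07860.

[12] P. Eichelsbacher and U. Schmock, "Large deviations of U-empirical measures in strong topologies and applications," *Ann. Inst. H. Poincaré Probab. Statist.*, 2002.

[13] M. Jerrum, L. Valiant, and V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theoret. Comput. Sci.*, 1986.

[14] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," *ICALP*, 2018.

[15] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price, "Optimal testing of discrete distributions with high probability," *STOC*, 2021.

[16] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, 1984.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

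[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[19] V. Jain, F. Koehler, and A. Risteski, "Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective," *STOC*, 2019.

[20] M. Berta, L. Gavalakis, and I. Kontoyiannis, "A third information-theoretic approach to finite de Finetti theorems," *ISIT*, 2024.

[21] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," *STOC*, 2025.

[22] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 2016.

[23] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, 2008.

[24] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

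## Appendix

*Proof of Theorem 4.* The constants $C_0,C_1,C_2$ are chosen in this order. We omit the stage index and the arm indices when they are fixed.

*The variance estimate.* Consider a stage with $n\ge M$. Fix a pair of arms, and let $v=\sigma^2+M^2/n$. For a batch of size $n$, orthogonality of $\Lambda$ and $R$ gives $\mathbb EW=\sigma^2+n\,\mathbb ER^2$. Integrating the tails in Theorem 2 gives
$$\sigma^2\le\mathbb EW\le\sigma^2+CM^2/n,\qquad\mathbb EW^2\le Cv^2 .$$
Let $z\ge1$. If $C_0$ is large enough, Chebyshev's inequality shows that a group average misses $\mathbb EW$ by more than $z\eta v$ with probability at most $(2ez)^{-2}$. The median misses by that much only if at least $g/2$ groups do. Hence
$$P\big(|\hat\sigma^2-\mathbb EW|>z\eta v\big)\le2^g(2ez)^{-g}\le(ez)^{-x}.\tag{13}$$
The definition of $n$ also gives
$$1/n\le Cx/(\eta^2N).\tag{14}$$

*Correctness.* By (13) with $z=1$, except with probability $e^{-x}$,
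$$(1-\eta)\sigma^2\le\hat\sigma^2+\eta M^2/n .$$
Since $\eta\le1/2$, this implies $\sigma\le(1+\eta)\hat\sigma+M/\sqrt n$. By (14), if $C_1$ is large enough, the right side of (12) is then at least the threshold in (10).

A suboptimal arm can be selected only if it satisfies (12) against a fixed best arm, and the corresponding kernel has negative mean. The total probability of error is therefore at most
$$\sum_{s\ge1}2Ke^{-x_s}\le\epsilon\sum_{s\ge1}\frac{2\eta^2}{Ks^2}\le\epsilon .$$

*Stopping.* Let
$$h=\max_{j\ne1}\Big\{2(1+\eta)^6\frac{\sigma_j^2}{\Delta_j^2}+\frac{C_2M}{\eta^2\Delta_j}\Big\},$$
and consider a stage with $\kappa:=N_s/(hx_s)\ge1$. If $C_2$ is large enough, then $n\ge M$ at this stage. Fix $j\ne1$ and take $k=1$ in (12).

By (13) with $z=\kappa$, except with probability $(e\kappa)^{-x}$,
$$\hat\sigma_{1j}^2\le\kappa\big[(1+\eta)\sigma_j^2+CM^2/n\big].$$
By (14), the right side of (12) is then at most
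$$(1+\eta)^2\sigma_j\sqrt{2/h}+CM/(\eta h).$$
By (10) at level $\kappa\eta^2x\ge1$, except with probability $e^{-\kappa\eta^2x}$, the left side of (12) is at least
$$\Delta_j-\eta\,\sigma_j\sqrt{2/h}-9M/h .$$
Since $(1+\eta)^2+\eta\le(1+\eta)^3$, implication (11) shows that (12) holds outside these two exceptional events, provided $C_2$ is large enough.

Each exceptional probability is at most $e^{-\eta^2x}/\kappa\le\eta^2/(K^2s^2\kappa)$. By a union bound over $j$, the algorithm continues past stage $s$ with probability at most $\eta^2/(s^2\kappa)$.

*The expected number of experiments.* Let $s_0$ be the smallest index such that $N_s\ge hx_s$ for all $s\ge s_0$. Using $N_{s+1}\le3N_s$ and $x_s\le x_1(1+\ln s)$, we obtain
$$\mathbb E\,\tau\le N_{s_0}+3\eta^2h\sum_{s\ge s_0}\frac{x_s}{s^2}\le N_{s_0}+C\eta^2hx_1 .$$
We have $s_0\ge2$, because $N_1<hx_1$. Minimality of $s_0$ then gives $M(1+\eta)^{s_0-1}<hx_{s_0}$. It follows that
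$$N_{s_0}\le(1+\eta)hx_{s_0}+1,\qquad s_0\le C\eta^{-1}\ln(hx_1).$$
Substituting the second bound into the definition of $x_s$, and using $2\eta^{-2}\ln x_1\le\eta x_1+C\eta^{-2}\ln(1/\eta)$, gives
$$x_{s_0}\le(1+\eta)\ln\frac1\epsilon+\frac C{\eta^2}\ln\frac{K\ln h}\eta .$$
Together these bounds give $\mathbb E\,\tau\le(1+C\eta)\,h\,x_{s_0}$, and the theorem follows after enlarging $C$. $\blacksquare$
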